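# On the Limits of Space Folding in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many linear regions a feedforward network can build from a given collection of maxout units. For $n_0\ge2$ inputs and units of ranks $k_1\ge\dots\ge k_N$, the maximum over all wirings is of order $k_1\cdots k_{n_0}\cdot k_{n_0+2}k_{n_0+4}\cdots$. When the ranks are well separated, we also obtain the exact leading constant, $2^{\lceil (N-n_0)/2\rceil}$. In this regime, no choice of depth, widths or skip connections asymptotically beats folding the input with one pair of units at a time. The upper bound is topological and uses van Kampen's obstruction over a field of characteristic two. We also determine the order of the number of neighborhoods that a narrow rectifier network can identify: with $n_0+s$ units per layer, it is $n_0^{\lfloor s/2\rfloor}$ per layer.

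## 1 Introduction

The number of linear regions is a standard measure of the flexibility of a piecewise linear network. Montúfar, Pascanu, Cho and Bengio (2014) explained its growth with depth by *space folding*: a layer sends several input neighborhoods to one output neighborhood, so that every later computation appears in each of them. They gave explicit foldings for rectifier and maxout layers. It is natural to ask how much a layer can fold, and whether some other use of the same units would give more regions.

Later upper bounds treat the layers one at a time. Serra et al. (2018) gave such a bound for rectifier networks. Montúfar, Ren and Zhang (2022) found the exact maximum for one maxout layer with arbitrary ranks,
$$\sum_{|S|\le n_0}\ \prod_{i\in S}(k_i-1).$$
The product of these numbers over the layers bounds a deep network (see also Goujon et al., 2022). Montúfar, Ren and Zhang matched the order of this product for equal ranks and widths of at least $2n_0$. For the layers of width $n_0$ considered in 2014, however, it is just the trivial bound $k_1\cdots k_N$.

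Our main result bounds the whole network at once, for any wiring and any ranks. Sort the ranks. The $n_0$ largest count in full, and the others count in consecutive pairs, each pair contributing twice its smaller rank. This gives the right order for every list of ranks. It is exact up to a factor $1+o(1)$ when the pairs are well separated, for instance when $k_i=\lceil k^{\alpha_i}\rceil$ with distinct positive exponents and $k\to\infty$. For comparable ranks we do not determine the leading constant.

The proof relates activation patterns to simplicial complexes embedded in spheres. Its linear algebra follows the colored shifting of Babson and Novik (2006) and the bipartite rigidity of Kalai, Nevo and Novik (2016). The idea of using an anisotropic form over a rational function field of characteristic two is due to Papadakis and Petrotou (2020).

Our second result concerns rectifier layers of width $n_0+s$, with $s$ fixed. The 2014 construction identifies $2^s$ neighborhoods per layer, whereas the bound of Serra et al. allows order $n_0^s$. We show that the true order is $n_0^{\lfloor s/2\rfloor}$, and find the leading constant for $s\le3$.

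## 2 Feedforward Networks and their Foldings

### 2.1 Definitions

A *maxout network* has an input $x\in\mathbb R^{n_0}$ and $N$ units. Unit $i$ has *rank* $k_i\ge2$ and computes
$$z_i=\max_{a\in[k_i]}f_{i,a}(x,z).$$
Each *pre-activation* $f_{i,a}$ is an affine function of the inputs and units wired to unit $i$. The wiring is any directed acyclic graph, and the numbering of the units need not follow it. The output is affine in $(x,z)$. In a *layered* network, each layer reads only the preceding layer and the output reads only the last one. Rectifiers $\max\{0,f\}$ and max pooling units are maxout units with constrained weights.

The *pattern* of an input lists the first maximizing index of each unit. The inputs with a given pattern form a convex set, called a *cell*, on which the network is affine. A pattern is *strict* if it occurs at an input where all maximizers are unique. A *linear region* is a maximal connected set, with nonempty interior, on which the output is affine.

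**Lemma 1.** *For a given wiring and given ranks, the maximal number of linear regions is at most the maximal number of strict patterns. Equality holds if every unit lies on a path from an input to the output.*

### 2.2 Identification of Inputs

The *identification number* $I$ of an architecture is the largest number of disjoint open sets that a map $G\colon\mathbb R^{n_0}\to\mathbb R^{n_0}$ computed by it can send onto one nonempty open set. This is the best factor that the folding argument of Montúfar et al. (2014) can provide. It also governs the true number of regions when the last layer is wide.

**Lemma 2.** *Append a layer of $w$ rectifiers to a fixed layered architecture with identification number $I$. The maximal number of linear regions of the result is $I\binom{w}{n_0}+O(w^{n_0-1})$.*

We call $G$ an *$r$-folding* if it maps $r$ open sets with distinct strict patterns affinely and bijectively onto a common open set. Foldings multiply when applied to separate groups of coordinates. They also multiply under composition. Indeed, we may take all the sets bounded, and insert an affine bijection that stretches the common image of the first folding over the sets of the second. This bijection is absorbed in the weights. In the same way, an $r$-folding placed before a network multiplies its number of strict patterns by at least $r$.

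## 3 Deep Maxout Networks

### 3.1 Illustration of the Construction

Let $k\ge2$, and let $e_j\in\mathbb R^2$ be the unit vector at angle $j\pi/k$, for $j\in\mathbb Z/2k$. Two units of rank at least $k$ can compute
$$x\mapsto\Big(\max_{j\text{ even}}\langle e_j,x\rangle,\ \max_{j\text{ odd}}\langle e_j,x\rangle\Big).\tag{1}$$
Surplus pre-activations are taken to be copies with lower biases.

On the open sector between $e_j$ and $e_{j+1}$, these two vectors are the unique maximizers. The sector is mapped linearly onto the open cone spanned by $(1,\cos\frac\pi k)$ and $(\cos\frac\pi k,1)$. Thus (1) is a $2k$-folding. A single unit gives the $2$-folding $x\mapsto|x|$.

Now let $\mathbf k=(k_1\ge\dots\ge k_N)$ and $N\ge n_0\ge2$. Use the pairs of units
$$(n_0+1,n_0+2),\quad(n_0+3,n_0+4),\quad\dots$$
one after another to fold the first two coordinates. If one unit remains, use it as an absolute value. Finally, for $i\le n_0$, let unit $i$ cut the $i$-th resulting coordinate into $k_i$ intervals. This network has at least $\Pi_{n_0}(\mathbf k)$ strict patterns, where
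$$\Pi_d(\mathbf k)=2^{\lceil (N-d)/2\rceil}\;k_1\cdots k_d\;\cdot\;k_{d+2}\,k_{d+4}\cdots$$
and the last product runs over indices up to $N$.

### 3.2 Formal Result

To measure how well the ranks are separated, put $\tau_i=\sum_{b>i}(k_b-2)$ and
$$\varepsilon_d(\mathbf k)=\min\Big\{1,\ \max_{i\in\{d,d+2,\dots\}\cap[N]}\frac{\tau_i}{k_i}\Big\},$$
with an empty maximum read as zero.

**Theorem 3.** *Let $N\ge n_0\ge2$. Let $R$ be the maximal number of linear regions over all feedforward networks with $n_0$ inputs and maxout units of ranks $k_1\ge\dots\ge k_N$. Then*
$$\Pi_{n_0}(\mathbf k)\ \le\ R\ \le\ \big(1+\varepsilon_{n_0}(\mathbf k)\big)^N\,\Pi_{n_0}(\mathbf k).$$
*In particular, $R\le2^N\Pi_{n_0}(\mathbf k)$ always. If $N$ is fixed and $k_{i+1}/k_i\to0$ for all $i\in\{n_0,n_0+2,\dots\}$ below $N$, then $R=(1+o(1))\Pi_{n_0}(\mathbf k)$.*

For even $n_0$, the construction fits into layers of width $n_0$ without skip connections. It suffices that the last layer holds the $n_0$ largest ranks and that each pair lies in a single layer.

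For example, take $n_0=2$ and $L$ layers of two units each, with ranks $r_1\ll\dots\ll r_L$. The earlier upper bound is $\prod_l r_l^2$. The true maximum is
$$(1+o(1))\ r_L^2\prod_{l<L}2r_l,$$
and no rewiring of these units improves it asymptotically.

The same argument gives the best folding factor for any placement of the ranks.

**Theorem 4.** *Consider a layered maxout network with $n_0$ inputs and $L$ layers of width $n_0$. Let $\mathbf k_l$ be the sorted ranks in layer $l$. Then*
$$\prod_{l=1}^L\Pi_0(\mathbf k_l)\ \le\ I\ \le\ \prod_{l=1}^L\big(1+\varepsilon_0(\mathbf k_l)\big)^{n_0}\,\Pi_0(\mathbf k_l).$$

### 3.3 The Network as a Polyhedron

The inequalities $z_i\ge f_{i,a}(x,z)$ define a convex polyhedron in $\mathbb R^{N+n_0}$, whatever the signs of the weights. A pattern selects one inequality for each unit, and the selected inequalities are tight at a common point.

Call a system of linear inequalities *simple* if, at every feasible point, the tight inequalities have linearly independent normals. Both upper bounds follow from the next statement.

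**Proposition 5.** *Let $d\ge0$. Divide a simple system of inequalities in $\mathbb R^{N+d}$ into classes $A_1,\dots,A_N$ of sizes $k_i\ge2$. Let $\mathcal X\subseteq A_1\times\dots\times A_N$ consist of the tuples that are tight at a common feasible point. Then*
$$|\mathcal X|\le\sum_B2^{N-|B|}\prod_{i\in B}(k_i-2),\tag{2}$$
*where $B$ ranges over the subsets of $[N]$ with $2|B\cap[j]|\le d+j$ for all $j\in[N]$.*

Applying the upper bound theorem for polytopes (McMullen, 1970) directly does not give the right order. Take two inputs, five units of rank $K$, and two units of rank $k\ll K$. That theorem gives $O(K^4)$, or $O(K^3k^2)$ if the patterns of the two small units are fixed first. By Theorem 3, the order is $K^3k$.

## 4 Deep Rectifier Networks

### 4.1 Illustration of the Construction

Let $a_1,\dots,a_q$ be the unit normals of a regular polygon, with $q\ge3$, and put $\gamma=1+q/2$. Define $G\colon\mathbb R^q\to\mathbb R^q$ by
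$$G_i(x)=\max\{0,x_i\}+\langle a_i,\zeta(x)\rangle-1,\qquad \zeta(x)=-\frac1\gamma\sum_jx_ja_j.\tag{3}$$
On a bounded set this requires only $q+2$ rectifiers, since two units with large biases can transmit $\zeta$.

At a zero of $G$, the point $\zeta(x)$ lies in the polygon $\{\zeta:\langle a_i,\zeta\rangle\le1\}$, and the inactive units indicate the sides that contain it. We will see that every vertex, every edge and the interior each give a zero. Two spare units therefore produce a $(2q+1)$-folding.

### 4.2 Formal Result

Let $\Phi(n,s)$ be the maximal number of nonempty faces of a polyhedron of dimension at most $s$ with at most $n$ facets, counting the polyhedron itself. Then $\Phi(n,1)\le3$ and $\Phi(n,2)\le2n+1$. Euler's formula gives $\Phi(n,3)\le6n$, and McMullen's theorem gives $\Phi(n,s)=O(n^{\lfloor s/2\rfloor})$ for fixed $s$.

**Theorem 6.** *Consider a layered rectifier network with $n_0$ inputs and widths $n_l=n_0+s_l$, where $s_l\ge0$. Put $r_l=\lfloor s_l/2\rfloor$, and suppose $n_0\ge3r_l+2$ for all $l$. Then*
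$$\prod_{l=1}^L3^{s_l-2r_l}\Big(2\Big\lfloor\frac{n_0-2}{r_l}\Big\rfloor+1\Big)^{r_l}\ \le\ I\ \le\ \prod_{l=1}^L\Phi(n_l,s_l),$$
*where a factor with exponent $r_l=0$ is read as $1$.*

**Corollary 7.** *For constant width $n_0+s$, with $s$ fixed and $n_0\to\infty$, we have $I^{1/L}=\Theta(n_0^{\lfloor s/2\rfloor})$, uniformly in $L$. For $s=1,2,3$, the value of $I^{1/L}$ is $3$, $2n_0+O(1)$ and $6n_0+O(1)$, respectively.*

By Lemma 2, $I$ is the optimal replacement for the factor $\prod_l\lfloor n_l/n_0\rfloor^{n_0}$ in Theorem 4 of Montúfar et al. (2014).

## 5 Conclusions and Outlook

For maxout units of well separated ranks, folding in pairs is asymptotically optimal among all feedforward computations. The upper bound also covers residual and convolutional networks with max pooling, since these only restrict the wiring and the weights. For narrow rectifier layers, in contrast, foldings that mix many coordinates are far better than coordinatewise ones.

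Three questions remain open here. The first is the leading constant in Theorem 3 for comparable ranks. The second is the number of regions when unequal ranks are placed in the layers in an arbitrary prescribed way. The third is the leading constant in Corollary 7 for $s\ge4$.

## A Patterns and Identified Neighborhoods

**Proof of Lemma 1.** Every linear region contains a full-dimensional cell, and different regions contain different ones. Choose one input in each cell. Visit the units in reverse topological order, and lower the bias of the $a$-th pre-activation of the current unit by $a\delta$. At the chosen inputs, its first maximizer becomes unique. If $\delta>0$ is small enough, the units already visited keep their unique maximizers. At the end, all the original patterns are strict.

For the converse, take a scalar output. Its gradient under a given pattern is a polynomial in the weights, with one monomial for each path from an input to the output. Since every unit lies on such a path, the variables that occur determine the pattern. Distinct patterns thus give distinct polynomials. A small generic perturbation preserves all strict patterns and gives them distinct gradients, so they belong to distinct linear regions. ∎

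Call $y$ a *regular value* of $G\colon\mathbb R^{n_0}\to\mathbb R^{n_0}$ if each of its preimages is interior to a cell on which $G$ is invertible. All points outside finitely many hyperplanes are regular. The preimages of a regular value have disjoint neighborhoods with a common open image. Hence $I$ is the largest possible number of preimages of a regular value.

**Proof of Lemma 2.** Take a regular value with $I$ preimages, and a generic arrangement of $w$ hyperplanes whose $\binom{w-1}{n_0}$ bounded regions all lie very close to it. Let the output be the sum of the corresponding rectifiers. Each bounded region gives $I$ linear regions.

For the upper bound, consider hyperplanes cutting an open convex set. The number of parts is at most the number of subfamilies with independent normals whose intersection meets the set. This follows by induction, since a new hyperplane adds as many parts as the earlier ones induce on it.

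Apply this to the interior of each of the boundedly many cells of the earlier layers. Subfamilies of size less than $n_0$ contribute $O(w^{n_0-1})$. Any $n_0$ of the new pre-activations form a map $G$ computed by the original architecture. It has at most $I$ zeros interior to cells on which it is invertible. So the subfamilies of size $n_0$ contribute at most $I\binom w{n_0}$ in total. ∎

## B Maxout Networks

Let $A_1,A_2,\dots$ be disjoint finite sets. Assign an indeterminate $t_a$ to each of their elements, and let $\mathbb K$ be the field of rational functions in these indeterminates over $\mathbb F_2$. We regard a tuple $Y\in A_1\times\dots\times A_r$ as the simplex with vertices $Y_1,\dots,Y_r$.

We use the following classical theorem (van Kampen, 1933; see Matoušek et al., 2011, for an account).

> **Van Kampen's obstruction, mod 2.** Let $r\ge2$, and let $\Delta$ be a finite $(r-1)$-dimensional complex that embeds in $\mathbb R^{2r-2}$. Place its vertices in general position in $\mathbb R^{2r-2}$. For each unordered pair of vertex-disjoint $(r-1)$-simplices, let $c\{X,Y\}\in\mathbb F_2$ indicate whether their convex hulls meet. Then $c$ is a sum of functions $\delta_{\rho,Y}$. Here $\rho$ is an $(r-2)$-simplex disjoint from the $(r-1)$-simplex $Y$, and $\delta_{\rho,Y}$ indicates the pairs $\{X,Y\}$ with $\rho\subset X$.

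**Lemma 8.** *Let $r\ge1$ and $\mathcal Y\subseteq A_1\times\dots\times A_r$. Suppose the complex generated by $\mathcal Y$ embeds in the sphere $S^{2r-2}$. Then every function $\mathcal Y\to\mathbb K$ has the form*
$$Y\mapsto\sum_{i=1}^r\big(g_i(Y)+t_{Y_i}\,g_i'(Y)\big),$$
*where $g_i$ and $g_i'$ do not depend on $Y_i$.*

**Proof.** For $r=1$ we have $|\mathcal Y|\le2$, and the claim is linear interpolation. For $r\ge2$ the complex misses a point of the sphere, so it embeds in $\mathbb R^{2r-2}$.

Let $\omega\colon\mathcal Y\to\mathbb K$ be orthogonal to all functions of the stated form. It suffices to show that $\omega=0$. Extend $\omega$ by zero to the whole product. Orthogonality says that, with all coordinates but the $i$-th fixed, $\omega$ lies in
$$W_i=\Big\{v\in\mathbb K^{A_i}:\ \sum_av_a=\sum_at_av_a=0\Big\}.$$
Equivalently, $\omega\in W=W_1\otimes\dots\otimes W_r$.

Define the symmetric expression
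$$\xi\{X,Y\}=\omega(X)\,\omega(Y)\prod_{i=1}^r(t_{X_i}+t_{Y_i}).$$
In characteristic two, it vanishes unless $X$ and $Y$ are vertex-disjoint members of $\mathcal Y$. If $\rho$ has one vertex in each class except $A_i$, then
$$\sum_{a\in A_i}\xi\{\rho\cup a,Y\}=\omega(Y)\prod_{j\ne i}(t_{\rho_j}+t_{Y_j})\sum_{a\in A_i}\omega(\rho\cup a)(t_a+t_{Y_i})=0.$$
Thus $\xi$ is orthogonal to every $\delta_{\rho,Y}$. By van Kampen's theorem, it is orthogonal to $c$.

Place the vertices along the moment curve, first those of $A_1$, then those of $A_2$, and so on. The unique Radon partition of $2r$ points on this curve in $\mathbb R^{2r-2}$ is the alternating one. Hence $c\{X,Y\}=1$ exactly when $X_i<Y_i$ for all $i$, or $Y_i<X_i$ for all $i$. Orthogonality to $c$ therefore reads $\beta(\omega,\omega)=0$, where
$$\beta=\beta_1\otimes\dots\otimes\beta_r,\qquad \beta_i(v,w)=\sum_{a<b}(t_a+t_b)v_aw_b.$$

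For $v,w\in W_i$ we have
$$\beta_i(v,w)+\beta_i(w,v)=\sum_{a,b}(t_a+t_b)v_aw_b=0,$$
$$\beta_i(v,v)=\sum_at_av_a\sum_{b\ne a}v_b=\sum_at_av_a^2.$$
By the first identity, each $\beta_i$ is symmetric on $W_i$, so $\beta$ is symmetric on $W$. In characteristic two, this makes $u\mapsto\beta(u,u)$ additive on $W$. The map $u\mapsto\sum_Yu(Y)^2\prod_it_{Y_i}$ is also additive. By the second identity, the two maps agree on pure tensors, and hence on all of $W$. Consequently
$$\sum_Y\omega(Y)^2\,t_{Y_1}\cdots t_{Y_r}=0.$$
Distinct square-free monomials are linearly independent over the subfield of squares of $\mathbb K$, which is generated by the $t_a^2$. So $\omega=0$. ∎

For $r=2$, the analogous statement over the reals is the theorem of Kalai, Nevo and Novik (2016) on planar bipartite graphs. Counting dimensions in Lemma 8 shows that there are at most twice as many $(r-1)$-simplices as $(r-2)$-simplices, an inequality they conjectured. Adiprasito (2018) obtained an uncolored version for piecewise linear embeddings. We make no priority claim for this inequality; below we need the spanning statement itself.

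**Lemma 9.** *For a simple system in an affine space of dimension $D$, the sets of inequalities that are tight at a common feasible point form a complex that embeds in $S^{D-1}$.*

**Proof.** Write the inequalities as $\ell_a\ge0$. Send the point with barycentric coordinates $\lambda$ to the direction of $\sum_a\lambda_a\nabla\ell_a$. This vector is nonzero by simplicity, so the map is continuous.

Suppose that $\sum\lambda_a\nabla\ell_a=\theta\sum\mu_a\nabla\ell_a$ with $\theta>0$. The functions $\sum\lambda_a\ell_a$ and $\theta\sum\mu_a\ell_a$ differ by a constant. Both have minimum zero on the feasible set, so they are equal. At a minimizer, the inequalities in both supports are tight. Simplicity gives $\lambda=\theta\mu$, and hence $\lambda=\mu$. ∎

**Proof of Proposition 5.** For each $i$, extend the functions $1$ and $a\mapsto t_a$ to a basis of $\mathbb K^{A_i}$. Call the other $k_i-2$ basis functions *high*. The products $\varphi(X)=\prod_i\varphi_i(X_i)$ of basis functions span $\mathbb K^{\mathcal X}$.

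The *type* of a product is the set $B$ of indices at which its factor is high. Call a type *admissible* if it occurs in (2). The right side of (2) counts the products of admissible type, so it suffices to prove that these already span.

Let $\varphi$ have an inadmissible type $B$, and choose $j$ with $2|B\cap[j]|\ge d+j+1$. Put
$$T=B\cap[j],\qquad U=[N]\setminus[j].$$
Fix a value of $X_U$ that occurs in $\mathcal X$. Making these inequalities tight defines an affine space of dimension $d+j$, on which the remaining inequalities form a simple system. By Lemma 9, the tuples $X_T$ that occur with this value of $X_U$ generate a complex that embeds in
$$S^{d+j-1}\subseteq S^{2|T|-2}.$$

Apply Lemma 8 separately for each value of $X_U$. On $\mathcal X$ we obtain
$$\prod_{i\in T\cup U}\varphi_i(X_i)=\sum_{i\in T}\big(g_i(X)+t_{X_i}g_i'(X)\big),$$
where $g_i$ and $g_i'$ depend only on the coordinates in $(T\cup U)\setminus\{i\}$. Multiply by the factors of $\varphi$ indexed by $[j]\setminus T$, none of which is high, and expand $g_i$ and $g_i'$ in the product basis.

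This expresses $\varphi$ through products of types $B'$ with $B'\cap[j]\subsetneq B\cap[j]$. Every such type satisfies $\sum_{i\in B'}2^{-i}<\sum_{i\in B}2^{-i}$. Repeating the reduction therefore terminates, and leaves only admissible types. ∎

**Lemma 10.** *If $N\ge d$ and $k_1\ge\dots\ge k_N$, the right side of (2) is at most $(1+\varepsilon_d(\mathbf k))^N\,\Pi_d(\mathbf k)$.*

**Proof.** Put $m=\lfloor(N+d)/2\rfloor$ and $p_i=\max\{i,2i-d\}$, so that $\Pi_d=2^{N-m}\prod_{i\le m}k_{p_i}$. An admissible set $B=\{b_1<\dots<b_r\}$ has $r\le m$ and $b_i\ge p_i$. Since all ranks are at least $2$, its term is at most $\Pi_d$. Hence the sum is at most $2^N\Pi_d$.

The sum is also at most
$$2^{N-m}\prod_{i=1}^m\Big(2+(k_{p_i}-2)+\sum_{b>\max\{p_i,d\}}(k_b-2)\Big).\tag{4}$$
To find the term of $B$ in the expansion of (4), assign each element $b\le d$ of $B$ to factor $b$. Assign the other $b_i$ with $i\le d$ to unused factors among the first $d$. Assign each $b_i$ with $i>d$ to factor $i$. Take the summand $2$ from all remaining factors. Distinct sets give distinct terms of the expansion.

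The $i$-th factor of (4) equals $k_{p_i}+\tau_{\max\{p_i,d\}}$. If $\varepsilon_d<1$, this is at most $(1+\varepsilon_d)k_{p_i}$. If $\varepsilon_d=1$, the first estimate applies. ∎

**Proof of Theorem 3.** The lower bound follows from Section 3.1 and Lemma 1.

For the upper bound, Lemma 1 allows us to count strict patterns. These survive small perturbations, so we may assume that the biases are generic. The system $z_i\ge f_{i,a}(x,z)$ is then simple, because dependent inequalities can be tight at a common point only if their biases satisfy a nontrivial linear equation. Every pattern belongs to the set $\mathcal X$ of this system. Apply Proposition 5 and Lemma 10 with $d=n_0$. ∎

**Proof of Theorem 4.** In each layer, pair the units in order of rank and apply (1) to disjoint pairs of coordinates. If $n_0$ is odd, use the last unit as an absolute value. Composing these foldings gives the lower bound.

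For the upper bound, first consider one layer. Lower the biases of any repeated pre-activations, which does not change the function. For $y$ outside finitely many hyperplanes, all maximizers are unique at each preimage of $y$, and the Jacobian there is invertible. In particular, the preimages have distinct patterns.

These preimages persist under a small generic perturbation of the biases, which makes the system $f_{i,a}(x)\le y_i$ in $\mathbb R^{n_0}$ simple. Proposition 5 and Lemma 10, with $N=n_0$ and $d=0$, bound their number.

Piecewise affine maps send lower-dimensional polyhedra to lower-dimensional sets. So, for a generic output of the whole network, all intermediate preimages avoid the exceptional hyperplanes, and the bounds multiply. ∎

## C Rectifier Networks

**Proof of Theorem 6.** *Upper bound.* Let $y$ be a regular value. Each preimage is determined by its pattern, and we count these patterns starting from the last layer.

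Fix the active units in all layers after layer $l$. They determine an affine map $\mathbb R^{n_l}\to\mathbb R^{n_0}$, which is onto because the full Jacobian is invertible. The preimage of $y$ under this map is an affine space $E$ of dimension $s_l$.

The activation vector of layer $l$ lies in the polyhedron $E\cap\mathbb R_{\ge0}^{n_l}$. Its set of positive coordinates is determined by the face that contains it in its relative interior. There are thus at most $\Phi(n_l,s_l)$ choices for the active units of layer $l$.

*Lower bound.* We treat two versions of (3) together. For $\sigma=2$, let $a_1,\dots,a_q\in\mathbb R^2$ be as in Section 4.1. For $\sigma=1$, let $q=2$ and $a_1=1$, $a_2=-1$. In both cases
$$\sum_ia_i=0,\qquad\sum_ia_ia_i^\top=\frac q\sigma\,\mathrm{Id}.$$
Put $\gamma=1+q/\sigma$ and $P=\{\zeta\in\mathbb R^\sigma:\langle a_i,\zeta\rangle\le1\text{ for all }i\}$. The map (3) uses $q+\sigma$ rectifiers.

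Take a nonempty face of $P$, and let $J$ be its set of tight inequalities. The vectors $a_i$ with $i\in J$ are independent. By symmetry, the center of the face is $\zeta=\sum_{i\in J}w_ia_i$ with all $w_i>0$. Define
$$x_i=-w_i<0\quad(i\in J),\qquad x_i=1-\langle a_i,\zeta\rangle>0\quad(i\notin J).$$
Then
$$\sum_ix_ia_i=\sum_i\big(1-\langle a_i,\zeta\rangle\big)a_i-\zeta=-\gamma\zeta.$$
So $\zeta(x)=\zeta$ and $G(x)=0$.

To see that the Jacobian at $x$ is invertible, let $v$ be in its kernel and put $\eta=\zeta(v)$. Then $v_i=-\langle a_i,\eta\rangle$ for $i\notin J$, and $\langle a_i,\eta\rangle=0$ for $i\in J$. Substituting into $-\gamma\eta=\sum_iv_ia_i$ gives
$$\eta=-\sum_{i\in J}v_ia_i.$$
Since $\eta$ is orthogonal to these $a_i$, it is zero. It follows that $v=0$.

Different faces give different strict patterns. Thus $G$ is a $(2q+1)$-folding for $\sigma=2$, and a $3$-folding for $\sigma=1$.

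In layer $l$, use $r_l$ copies of the version with $\sigma=2$, on disjoint groups of $q=\lfloor(n_0-2)/r_l\rfloor\ge3$ coordinates. If $s_l$ is odd, apply the version with $\sigma=1$ to two further coordinates. Transmit each remaining coordinate by one unit with a large bias. This takes $n_0+s_l$ units, and composing the layers as in Section 2.2 gives the stated bound. ∎
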